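# Extensive barriers create spin-glass order in LDPC codes with subextensive redundancy: weak expansion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placke, Sommers, Breuckmann, Rakovszky and Khemani proved that the Hamiltonian of a low-density parity check (LDPC) code is a low-temperature spin glass if its checks are independent and its expansion coefficient is large enough. We remove the threshold on the coefficient and then find the exact criterion. Consider codes on $n$ bits with $o(n)$ redundant checks. If there are at least two ground states, and every pair is separated by an extensive energy barrier, then the model has spin-glass order at low temperature. This covers every positive expansion coefficient. The configurational entropy density exceeds the code rate by $\Theta(T^{-1}e^{-1/T})$.

With no assumption on the landscape, we show that strong ergodicity breaking by an extensive free-energy barrier forces the Gibbs state to shatter at the same temperature, even after symmetry-related components are merged. This spin-glass order modulo symmetry has a single threshold $T_{\rm G}$, and $T_{\rm G}>0$ if and only if the landscape has a second valley of extensive depth. Finally, for expander codes with any number of redundancies, we prove that the low-temperature clusters are extremal up to exponentially small weight, and we characterize when they shatter modulo symmetry.

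## I. Introduction

A system can fail to equilibrate in two quite different ways. A ferromagnet settles into one of a few states related by symmetry. A mean-field glass settles into one of exponentially many states, most of them unrelated to any ground state [1]. Both have free-energy barriers, so barriers alone do not usually tell them apart.

The Hamiltonians of LDPC codes are a good setting for this question. The cavity method predicts that they can be glassy even with purely ferromagnetic couplings [2]. Their dynamics can be exponentially slow while their free energy is analytic [3, 4]. Placke et al. [5] gave a rigorous sufficient condition for glassiness. Suppose that the parity check matrix has full rank, and that flipping any $t\le\delta n$ bits of a ground state violates at least $\gamma t$ checks. If $\gamma$ exceeds a constant $\gamma^*$, the low-temperature Gibbs state shatters into exponentially more components than there are ground states.

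Their proof encloses each component in a Hamming ball and compares volumes. At low energy this comparison needs $\gamma>2$. The quantum version [6] also needs a large coefficient. Sommers and Huse [7] record strong expansion and subextensive redundancy as the known sufficient conditions, and note that the Tanner–Hamming model lacks a proof of spin-glass order.

Other rigorous work treats local minima [8, 9], or shattering in particular random ensembles [10, 11]. In finite spatial dimensions, models without local redundancies mix fast at every positive temperature [12].

**We show that in LDPC models with $o(n)$ redundancies, extensive barriers always produce a glass at low temperature, once symmetries are factored out.** Our contributions are as follows.

- **Weak expansion suffices.** With $o(n)$ redundancies and at least one logical bit, the conclusion of Ref. [5] holds for every $\gamma>0$. An extensive barrier between ground states is already enough (Theorem IV.1).
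- **There is an exact criterion and a single threshold.** With $o(n)$ redundancies, strong ergodicity breaking and spin-glass order modulo symmetry are equivalent at every temperature. They hold below a threshold $T_{\rm G}$ and fail above it, and we determine when $T_{\rm G}>0$ (Theorem IV.2). Both notions refer to extensive free-energy barriers.
- **The clusters of an expander code cannot be split further.** This holds at low temperature, up to exponentially small weight, for any number of redundancies (Theorem IV.3). Ref. [5] left extremality open.

The main idea replaces the volume comparison by a dichotomy. Either the syndromes of a cluster have many coordinates that are determined by the others, and the cluster is exponentially light. Or they have few, and then differences of configurations in the cluster can be used to cross every barrier in the landscape.

Sections II and III give the definitions. Section IV states the theorems, outlines their proofs and gives examples. Full proofs are in Appendices A and B.

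## II. Spin Glass Order

### A. Gibbs state decompositions

We consider a sequence of energy functions $E$ on $\mathbb F_2^n$ with $n\to\infty$. The Gibbs state at a fixed temperature $T=1/\beta>0$ is $\mu(x)=e^{-\beta E(x)}/Z$. A quantity is *exponentially small* if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. Constants may depend on $T$ and on the sequence. We write $|x|$ for Hamming weight and $h$ for the binary entropy in bits. *Paths* flip one bit at a time, and connectivity in configuration space refers to such paths.

Let $\partial_\eta\Omega=\{x\notin\Omega:\operatorname{dist}(x,\Omega)\le\eta n\}$.

**Definition II.1.** A *decomposition* is a partition $\mathbb F_2^n=\Lambda\uplus\biguplus_j\Omega_j$ such that, for some $\eta,c>0$ and all large $n$,
$$\mu(\Lambda)\le e^{-cn},\qquad \mu(\partial_\eta\Omega_j)\le e^{-cn}\mu(\Omega_j)\quad\text{for all }j .$$

The definition in Ref. [5] asks only that the weight of $\Lambda$ and the bottleneck ratios tend to zero. The decompositions constructed there satisfy the exponential version, which we use throughout. Merging components $\Omega_j$ gives another decomposition.

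### B. Shattering and incongruence

The configurational entropy densities of a decomposition are
$$s_{\rm conf}=-\frac1n\sum_j\mu(\Omega_j)\log_2\mu(\Omega_j),\qquad s^{\min}_{\rm conf}=-\frac1n\log_2\max_j\mu(\Omega_j).$$
In our models the ground states form a subspace $\mathcal C$ of dimension $k=rn$, and translations by $\mathcal C$ are symmetries.

**Definition II.2** (following Ref. [5]). There is *spin-glass order* at $T$ if some decomposition has $s^{\min}_{\rm conf}\ge c$ (shattering) and $s_{\rm conf}\ge r+c$ (incongruence), for some $c>0$ and all large $n$.

The comparison with $r$ is natural when different ground states lie in different components. Otherwise it can mislead: appending free spins raises $k$ and changes no barrier. For general codes we therefore factor out the symmetry.

**Definition II.3.** There is *spin-glass order modulo symmetry* at $T$ if some decomposition has $\Omega_j+\mathcal C=\Omega_j$ for all $j$, and $\max_j\mu(\Omega_j)$ is exponentially small.

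Such a decomposition is shattered, no two of its components are related by $\mathcal C$, and at most one contains ground states. This is shattering within a symmetry sector, which is how Ref. [5] interprets incongruence.

### C. Weak and strong ergodicity breaking

Let $\partial A$ be the set of endpoints of hypercube edges joining $A$ to $A^c$.

**Definition II.4.** There is an *exponential bottleneck* at $T$ if there are sets $A$ with $0<\mu(A)\le\frac12$ and $\mu(\partial A)/\mu(A)$ exponentially small. There is *strong ergodicity breaking* at $T$ if there are sets $A$ with $\mu(A)\mu(A^c)\ge e^{-o(n)}$ and $\mu(\partial A)$ exponentially small.

By Cheeger's inequality [13], the first property says that Glauber dynamics has exponentially large relaxation time. It can be caused by a rare valley. The second requires two macroscopic states, as in a ferromagnet on an expander graph.

## III. Classical LDPC Codes and Their Barriers

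### A. Low-density parity check codes

Fix integers $\ell,w\ge1$ and let $q=2^\ell$. Let $H\in\mathbb F_2^{\ell m\times n}$, with its rows grouped into $m$ *checks* of $\ell$ rows each. For a syndrome $\sigma\in(\mathbb F_2^\ell)^m$, let $\|\sigma\|$ be the number of checks on which it is nonzero. The energy is
$$E(x)=\|Hx\|.$$
The theorem of Ref. [5] concerns $\ell=1$. Larger $\ell$ covers, up to a rescaling of temperature, the symmetrized Tanner–Ising models simulated there.

We always assume the LDPC condition: each bit lies in at most $w$ checks, and each check acts on at least one and at most $w$ bits. In particular $m\le wn$. The code is $\mathcal C=\ker H$, and the number of *redundancies* is $R=\ell m-\operatorname{rank}H$.

### B. Energy barriers and expander codes

Let $b(z)$ be the least $t$ such that some path from $0$ to $z$ stays in $\{E\le t\}$. The *depth* of the landscape is
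$$B=\max_z\,[\,b(z)-E(z)\,].$$
This is the critical depth familiar from simulated annealing [14]. It is extensive exactly when some configuration, at any energy, must climb an extensive amount to reach $0$.

A code is *$(\delta,\gamma)$-expanding* if $E(x)\ge\gamma|x|$ whenever $|x|\le\delta n$, where $\delta,\gamma>0$ are fixed. A path to a heavier vector passes through weight $\lfloor\delta n\rfloor$, so
$$|z|>\delta n\ \Longrightarrow\ b(z)\ge\gamma\lfloor\delta n\rfloor. \tag{1}$$
This applies to every nonzero codeword.

## IV. Spin Glass Order from Barriers

Define
$$\epsilon_T=\limsup_{n\to\infty}\frac mn\cdot\frac{(q-1)e^{-\beta}}{1+(q-1)e^{-\beta}}.$$
When $R=o(n)$ this is the upper limit of the mean energy density. It tends to zero with $T$. An *$\epsilon$-cluster* is a connected component of $\{E\le\epsilon n\}$.

**Theorem IV.1 (Spin-glass order from barriers).** Let $R=o(n)$ and $\kappa>0$. Suppose that, for large $n$, $B\ge\kappa n$ and $b(z)\ge\kappa n$ for every nonzero $z\in\mathcal C$. If $\epsilon_T<\epsilon<\kappa/2$, there is a decomposition at temperature $T$ whose components are $\epsilon$-clusters and for which
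$$s^{\min}_{\rm conf}\ge r+(\kappa-2\epsilon)\log_2(1+e^{-\beta})-o(1), \tag{2}$$
$$s_{\rm conf}\ge r+(\kappa-2\epsilon)\,h\!\left(\frac1{1+e^\beta}\right)-o(1). \tag{3}$$
Both Definition II.2 and Definition II.3 hold at $T$. The order of (3) at large $\beta$ is optimal, since every decomposition has $s_{\rm conf}\le r+O(\beta e^{-\beta})+o(1)$.

If $k\ge1$, the condition on $B$ follows from the condition on codewords. By (1), the theorem therefore applies to **every $(\delta,\gamma)$-expanding family with $k\ge1$ and $R=o(n)$**, with any $\kappa<\gamma\delta$. It also applies when $k=R=0$ and $\gamma>1$, because a state of energy one then has weight above $\delta n$. So for LDPC codes it contains the spin-glass theorem of Ref. [5].

**Theorem IV.2 (Exact criterion and threshold).** Let $R=o(n)$.

(a) At every $T>0$, strong ergodicity breaking is equivalent to spin-glass order modulo symmetry.

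(b) There is $T_{\rm G}\in[0,w^2/2]$ such that both properties hold for $0<T<T_{\rm G}$ and both fail for $T>T_{\rm G}$.

(c) The following are equivalent: (i) $T_{\rm G}>0$; (ii) $\liminf B/n>0$; (iii) there is an exponential bottleneck at some $T>0$.

These are properties of the whole sequence. Thus for $T>T_{\rm G}$, every decomposition has a component of weight at least $1-e^{-cn}$, for some $c>0$ and infinitely many $n$. One cannot ask for all $n$, since different families can be interleaved.

**Theorem IV.3 (Extremality, with arbitrary redundancies).** Consider a $(\delta,\gamma)$-expanding family with any $R$, and fix $0<\epsilon<\gamma\delta/2$. There is $T_0>0$ such that the following hold for $0<T<T_0$.

(a) There is a decomposition $\{\Omega_j\}$ into $\epsilon$-clusters that is finest in the following sense. For every decomposition $\{\Omega'_i\}$ there is a map $j\mapsto i(j)$ with $\sum_j\mu(\Omega_j\setminus\Omega'_{i(j)})$ exponentially small.

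(b) There is spin-glass order modulo symmetry if and only if the set $V=\{x:\operatorname{dist}(x,\mathcal C)\le\delta n\}$ has exponentially small weight. In that case Definition II.2 also holds.

We now outline the proofs.

### A. A deep valley implies that all clusters are light

Let $D$ be a set containing all differences of configurations in a common cluster. Choose a minimal set $J$ of rows of $H$ that detects every nonzero syndrome of a vector in $D$. Within a cluster, the rows in $J$ determine the remaining rows $S$. Each determined row costs a constant factor in probability.

By minimality, each row of $J$ can be flipped by a vector in $D$ that leaves the rest of $J$ unchanged. We can therefore walk towards any target and repair the rows of $J$ as we go. Violations accumulate only on $S$. The depth $B$ is then at most about $|S|+2\epsilon n$, so $S$ is extensive.

Minimal distinguishing sets of coordinates appear in Bondy's theorem [15]. Building vectors from states that violate a single check is used in work on local testability [16], in Ref. [8], and in Appendix E of Ref. [5]. Here the two ideas are combined to turn barrier height into Gibbs weight.

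### B. Strong ergodicity breaking implies shattering

At higher temperatures the barriers may be entropic, and an energy cutoff is of no use. We start from the wall $\partial A$, make it invariant under $\mathcal C$, and thicken it by all translations of small energy. The thickened wall still has exponentially small weight.

Now apply the argument above to a connected component $K$ of its complement. If $S$ is large, $K$ is light. If $S$ is small, every low-energy translate of $K$ stays on the same side of the wall. Concentration of measure for the syndrome then shows that $K$ is light in this case too.

### C. Expansion implies that clusters are extremal

Draw two replicas from one cluster. By expansion, their disagreement set has only small connected pieces, except with exponentially small probability. Exchanging the pieces one at a time leads from one replica to the other through typical configurations. Hence no bottleneck separates them.

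### D. Comments

**Instantiations.** Gallager codes with $3\le w_{\rm bit}<w_{\rm check}$ have, with high probability, $R\le1$ and expansion with some $\gamma>0$ (Ref. [17], Lemma 3.27 and Theorem 8.7; see Appendix C of Ref. [5]). Theorem IV.1 covers all of them, including bit degrees 3 and 4, where the expansion guarantee used in Ref. [5] is too weak. It also covers expanding Sipser–Spielman codes [18] of positive rate whenever $R=o(n)$.

Appendix B checks the hypotheses for the Tanner–Ising model with the $[7,4,3]$ Hamming code on a uniformly random 7-regular graph. The simulations in Ref. [5] use a high-girth ensemble and hyperbolic tilings, which we do not treat.

**Sharpness.** The paramagnet $H=\mathbb 1$ has $k=R=0$, $\gamma=1$ and $B=0$, so expansion alone is not enough. The condition $R=o(n)$ cannot be replaced by $R\le\rho n$ for any fixed $\rho>0$. Appendix B gives ferromagnets for which Theorems IV.1 and IV.2(a) would then fail.

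## V. Summary and Outlook

For LDPC codes with $o(n)$ redundancies, the depth $B$ decides whether there is a phase with spin-glass order modulo symmetry. Such a model has no phase in which a few states, but more than one, share the weight and are separated by extensive free-energy barriers. Once ergodicity breaks strongly in this sense, the Gibbs state shatters.

We have not shown that exponential bottlenecks persist above $T_{\rm G}$, which would establish the intermediate phase observed numerically in Ref. [5]. Our necessity statements concern exponentially small bottlenecks only. It would be interesting to find the corresponding criterion for subextensive barriers and for quantum codes.

## Appendix A: Proofs of the Main Theorems

### 1. Preliminaries

Put $y=e^{-\beta}$ and $p=y/(1+y)$. Let $\mathbf e_i$ be the unit vectors, and let $H_J$ be the restriction of $H$ to a set $J$ of rows. The energy is subadditive and $E(z)\le w|z|$. Hence for every set $X$ and every $\eta\le\frac12$,
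$$\mu(X+z)\le e^{\beta E(z)}\mu(X), \tag{A1}$$
$$\mu\{x:\operatorname{dist}(x,X)\le\eta n\}\le 2^{nh(\eta)}e^{\beta w\eta n}\mu(X). \tag{A2}$$
Let $N(t)$ be the number of syndromes with $\|\sigma\|\le t$. For $\rho\le\frac12$,
$$N(\rho n)\le2^{n[wh(\rho/w)+\ell\rho]}. \tag{A3}$$

Let $\pi(\sigma)\propto y^{\|\sigma\|}$ be the product probability measure on all of $(\mathbb F_2^\ell)^m$. Given all other rows, a row of $\sigma$ equals 1 with probability $p$ or $\frac12$. Given any subset of the other rows, this probability therefore lies in $[p,\frac12]$. By the chain rule, every partition $J\uplus S$ of the rows satisfies
$$\pi(\sigma_S\mid\sigma_J)\le(1+y)^{-|S|},\qquad \operatorname{Ent}_\pi(\sigma_S\mid\sigma_J)\ge|S|\,h(p), \tag{A4}$$
where $\operatorname{Ent}$ is Shannon entropy in bits.

The next lemma is a standard use of the Fortuin–Kasteleyn expansion [19].

**Lemma A.1.** For any number of redundancies:

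(a) $\mu(X)\le\mu(X+X)$ for every set $X$.

(b) $\mu(x)\le2^{R-k}\pi(Hx)$, and hence $\mu(X)\le2^R\pi(HX)$.

(c) All checks in a given set $Q$ are violated with probability at most $(qy)^{|Q|}$.

*Proof.* The Boltzmann factor of a check is $y+(1-y)\mathbf 1[\text{satisfied}]$. So any product $\varphi$ of such factors is a nonnegative combination of indicators of subspaces. If a subspace $U$ meets $X$ at $x_0$, translation by $x_0$ injects $X\cap U$ into $(X+X)\cap U$. Writing $\varphi(X)=\sum_{x\in X}\varphi(x)$, we get $\varphi(X)\le\varphi(X+X)$. This proves (a).

The same argument applies to $\pi$. Each of the $2^R$ cosets of $\operatorname{Im}H$ thus has weight at most $\pi(\operatorname{Im}H)$, so $\pi(\operatorname{Im}H)\ge2^{-R}$. Since $\mu(x)=2^{-k}\pi(Hx)/\pi(\operatorname{Im}H)$, (b) follows.

For (c), let $\varphi$ be the product over checks outside $Q$. Fix one of the at most $q^{|Q|}$ syndrome patterns that violate all of $Q$, and let $X$ be the set of configurations with that pattern. Every element of $X+X$ satisfies all checks in $Q$. Hence $Z\mu(X)=y^{|Q|}\varphi(X)\le y^{|Q|}\varphi(X+X)\le y^{|Q|}Z$. ∎

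We use McDiarmid's inequality (Ref. [20], Theorem 6.2). If a function $\phi$ of $m$ independent variables changes by at most 1 when one variable changes, then $\Pr[\phi-\mathbb E\phi\ge t]\le e^{-2t^2/m}$ for $t\ge0$.

**Lemma A.2.** (a) If $E(x+x')\ge t\ge 0$ for all $x\in X$ and $x'\in X'$, then $\mu(X)\mu(X')\le4^Re^{-t^2/m}$.

(b) Let $R=o(n)$, and let $\phi(\sigma)$ be a sum of uniformly bounded functions, one for each check. For every $\zeta>0$, the weight $\mu(|\phi(Hx)-\mathbb E_\pi\phi|>\zeta n)$ is exponentially small. In particular $\mathbb E_\mu\phi(Hx)=\mathbb E_\pi\phi+o(n)$.

*Proof.* For (a), let $a$ be the $\pi$-mean of the $\|\cdot\|$-distance to $HX$. McDiarmid's inequality gives $\pi(HX)\le e^{-2a^2/m}$ and $\pi(HX')\le e^{-2(t-a)_+^2/m}$. The product is at most $e^{-t^2/m}$, and we apply Lemma A.1(b). Part (b) follows directly from McDiarmid's inequality, Lemma A.1(b) and $m\le wn$. ∎

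**Lemma A.3 (Walls give decompositions).** Let $\Lambda_0$ be $\mathcal C$-invariant, with exponentially small weight. Then there is a decomposition whose components are connected components of $\Lambda_0^c$ and are permuted by $\mathcal C$.

*Proof.* Say $\mu(\Lambda_0)\le e^{-3cn}$. For a connected component $K$ of $\Lambda_0^c$, let $\Lambda_K$ be the set of points of $\Lambda_0$ adjacent to $K$. Then $\sum_K\mu(\Lambda_K)\le n\mu(\Lambda_0)$. A shortest path from $K$ to a point of $\partial_\eta K$ passes through $\Lambda_K$. So (A2) gives $\sum_K\mu(\partial_\eta K)\le e^{-2cn}$ for small fixed $\eta$ and large $n$.

The components with $\mu(\partial_\eta K)>e^{-cn}\mu(K)$ therefore have total weight at most $e^{-cn}$. Their union is $\mathcal C$-invariant. Add it to $\Lambda_0$ to form $\Lambda$. ∎

### 2. Light sets or low paths

**Lemma A.4.** For every $D\subseteq\mathbb F_2^n$ there is a partition $J\uplus S$ of the rows of $H$ with the following properties.

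(a) If $u\in D$ and $H_Ju=0$, then $Hu=0$.

(b) If $K+K\subseteq D$, then $\mu(K+\mathcal C)\le2^R(1+y)^{-|S|}$.

(c) For every $z$ there is a sequence $0=z_0,\dots,z_L=z$ whose increments are unit vectors or elements of $D$, and such that $E(z_t)\le E(z)+|S|+w$ for all $t$.

*Proof.* The set of all rows satisfies (a). Let $J$ be an inclusion-minimal set that does.

If $K+K\subseteq D$, two syndromes in $HK$ that agree on $J$ are equal. By (A4), $\pi(HK)\le(1+y)^{-|S|}$. Lemma A.1(b) then gives (b).

Let $j\in J$. By minimality there is $u_j\in D$ with $H_{J\setminus\{j\}}u_j=0$ and $Hu_j\neq0$. By (a), $H_Ju_j\ne0$. So among the rows of $J$, the vector $u_j$ flips exactly row $j$. We build the sequence in two stages.

In the first stage, go through the bits $i\in\operatorname{supp}z$. For each, add $\mathbf e_i$, and then add one at a time the vectors $u_j$ for the rows $j\in J$ that contain bit $i$. Each such round starts and ends with $H_Jz_t=0$. During the round, the violated rows of $J$ all contain bit $i$, so they lie in at most $w$ checks. Hence $E(z_t)\le|S|+w$.

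At the end of this stage, $u_j$ has been added an odd number of times exactly when $(Hz)_j=1$. The current point is therefore
$$z+\sum_{j\in J:\,(Hz)_j=1}u_j .$$
In the second stage, add these $u_j$ one at a time, ending at $z$. Every row of $J$ violated during this stage is also violated by $z$. Hence $E(z_t)\le E(z)+|S|$. ∎

### 3. Spin glass order from barriers

*Proof of Theorem IV.1.* By Lemma A.2(b), the set $\{E>\epsilon n\}$ has exponentially small weight. Lemma A.3 gives a decomposition into $\epsilon$-clusters.

Apply Lemma A.4 to $D=\{u:b(u)\le2\epsilon n\}$. In part (c), an increment from $D$ can be replaced by a path that raises the energy by at most $2\epsilon n$. Thus $b(z)\le E(z)+|S|+w+2\epsilon n$ for every $z$, and
$$|S|\ge B-2\epsilon n-w\ge(\kappa-2\epsilon)n-w. \tag{A5}$$

Let $x,x'$ lie in one $\epsilon$-cluster $K$. Translating a path between them by $x$ shows that $x+x'\in D$. So
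$$\mu(K+\mathcal C)\le2^R(1+y)^{-(\kappa-2\epsilon)n+w}. \tag{A6}$$
Merging each $\mathcal C$-orbit of components gives spin-glass order modulo symmetry. Up to this point we have not used the hypothesis on codewords.

That hypothesis gives $D\cap\mathcal C=\{0\}$. The $2^k$ translates of $K$ by codewords are therefore disjoint, and $\mu(K)=2^{-k}\mu(K+\mathcal C)$. With (A6) this proves (2).

For (3), draw $x\sim\mu$ and let $F$ be the label of its component, counting $\Lambda$ as one more label. By Lemma A.4(a) and $D\cap\mathcal C=\{0\}$, the map $H_J$ is injective on each cluster. Hence
$$\operatorname{Ent}(x\mid H_Jx)\le\operatorname{Ent}(F)+n\mu(\Lambda)=ns_{\rm conf}+o(1).$$
Lemma A.1(b) gives $\operatorname{Ent}(x)\ge k-R-\mathbb E_\mu\log_2\pi(Hx)$. Nonnegativity of relative entropy gives $\operatorname{Ent}(H_Jx)\le-\mathbb E_\mu\log_2\pi(\sigma_J=H_Jx)$. Subtracting,
$$\operatorname{Ent}(x\mid H_Jx)\ge k-R+\mathbb E_\mu\phi(Hx),\qquad\phi(\sigma)=-\log_2\pi(\sigma_S\mid\sigma_J).$$
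The function $\phi$ is a sum of bounded single-check terms. By Lemma A.2(b) and (A4), $\mathbb E_\mu\phi(Hx)\ge|S|h(p)-o(n)$. With (A5) this proves (3).

Finally, every decomposition satisfies
$$ns_{\rm conf}\le\operatorname{Ent}(x)=k+\operatorname{Ent}(Hx)\le k-\mathbb E_\mu\log_2\pi(Hx)=k+\operatorname{Ent}(\pi)+o(n).$$
For large $\beta$ we have $\operatorname{Ent}(\pi)=O(\beta e^{-\beta})\,n$, with a constant depending only on $\ell$ and $w$. ∎

### 4. Strong ergodicity breaking implies shattering

For a function $g$ on $\mathbb F_2^n$, let $\partial g$ be the set of points that have a neighbor with a different value of $g$. We first make the wall symmetric. Taking the union of its $2^k$ translates would cost too much, so we use correlated sampling [21]. It is applied to squared amplitudes, in the spirit of Ref. [22].

**Lemma A.5.** Let $v=\mu(A)\mu(A^c)>0$. There is a function $g$ such that $\partial g$ is $\mathcal C$-invariant and
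$$\mu(\partial g)\le\frac{8n\sqrt{\mu(\partial A)}}{v},\qquad \mu(g\ne\lambda)\ge\frac v4\quad\text{for every value }\lambda .$$

*Proof.* Let $f=1$ on $A$ and $f=-1$ on $A^c$. For $z$ uniform in $\mathcal C$ and a character $\chi:\mathcal C\to\{\pm1\}$, define
$$f_\chi(x)=\mathbb E_z\,\chi(z)f(x+z),\qquad d(x,x')=\Pr_z[f(x+z)\ne f(x'+z)].$$
Then $f_\chi(x+z)=\chi(z)f_\chi(x)$ for $z\in\mathcal C$. By Parseval's identity,
$$\sum_\chi f_\chi(x)^2=1,\qquad\sum_\chi\big(f_\chi(x)-f_\chi(x')\big)^2=4d(x,x').$$

Draw independent pairs $(\chi_j,\xi_j)$ for $j\ge1$, each uniform over characters and $[0,1]$. Let $j(x)$ be the first index with $\xi_j<f_{\chi_j}(x)^2$, which is almost surely finite. Set
$$g(x)=\big(j(x),\ \operatorname{sgn}f_{\chi_{j(x)}}(x)\big).$$
Translation by a codeword preserves the relation $g(x)=g(x')$, so $\partial g$ is $\mathcal C$-invariant.

Fix $x,x'$, and write $a_\chi=f_\chi(x)$ and $a'_\chi=f_\chi(x')$. Let
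$$M_\chi=\max(a_\chi^2,a_\chi'^2),\qquad L_\chi=\min(a_\chi^2,a_\chi'^2)\,\mathbf 1[a_\chi a'_\chi>0].$$
Considering the first index accepted by either point gives
$$\Pr[g(x)\ne g(x')]=\frac{\sum_\chi(M_\chi-L_\chi)}{\sum_\chi M_\chi}.$$
The denominator lies in $[1,2]$. Checking the two sign cases gives
$$\tfrac14(a_\chi-a'_\chi)^2\le M_\chi-L_\chi\le|a_\chi-a'_\chi|\,(|a_\chi|+|a'_\chi|).$$
By Parseval and Cauchy–Schwarz,
$$\tfrac12d(x,x')\le\Pr[g(x)\ne g(x')]\le4\sqrt{d(x,x')}.$$

The measure $\mu$ is $\mathcal C$-invariant. So for independent $x,x'\sim\mu$ we have $\mathbb E\,d(x,x')=2v$ and $\mathbb E\,d(x,x+\mathbf e_i)\le\mu(\partial A)$. Put $P=\mu^{\otimes2}(g(x)\ne g(x'))$. Averaging over $g$ and using Jensen's inequality,
$$\mathbb EP\ge v,\qquad\mathbb E\mu(\partial g)\le4n\sqrt{\mu(\partial A)}.$$
Some realization of $g$ therefore satisfies
$$P-\frac{v}{8n\sqrt{\mu(\partial A)}}\,\mu(\partial g)\ge\frac v2 .$$
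Both claims follow, because $P\le1$ and $P\le2\mu(g\ne\lambda)$. ∎

*Proof of Theorem IV.2(a).* Suppose first that a decomposition has $1-\max_j\mu(\Omega_j)\ge e^{-o(n)}$. This includes any decomposition as in Definition II.3. Let $A$ be the heaviest component if its weight is at least $\frac13$. Otherwise let $A$ be a union of components with weight in $[\frac13,\frac23]$. The part of $\partial A$ outside $A$ has exponentially small weight. By (A1), the part inside is at most $ne^{\beta w}$ times heavier. So there is strong ergodicity breaking.

Conversely, let $A$ witness strong ergodicity breaking, and take $g$ from Lemma A.5. Then $\mu(\partial g)$ is exponentially small. Define
$$\Lambda_0=\partial g+\{z:E(z)\le\rho n\}.$$
Because $\partial g$ is $\mathcal C$-invariant, this is a union of at most $N(\rho n)$ translates. By (A1) and (A3), $\mu(\Lambda_0)$ is exponentially small for a small fixed $\rho>0$. By Lemma A.3, it suffices to show that $\mu(K+\mathcal C)$ is exponentially small, uniformly over the connected components $K$ of $\Lambda_0^c$.

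If $E(z)\le\rho n$, the set $K+z$ is connected and avoids $\partial g$. So $g$ takes a single value $\lambda(z)$ on it. Let $z,z'$ both have energy at most $\rho n$. We have $\lambda(z)=\lambda(z')$ in two cases:

- if $z+z'$ is a unit vector, because $K+z$ avoids $\partial g$;
- if $z+z'\in K+K$, because $K+z$ and $K+z'$ then intersect.

Apply Lemma A.4 with $D=K+K$. If $|S|+w\ge\rho n/2$, part (b) gives
$$\mu(K+\mathcal C)\le2^R(1+y)^{w-\rho n/2}.$$
Otherwise, for every $z$ with $E(z)\le\rho n/2$, the sequence in part (c) stays at energy at most $\rho n$. Hence $\lambda(z)=\lambda(0)$. It follows that $E(x+x')>\rho n/2$ whenever $x\in K+\mathcal C$ and $g(x')\ne\lambda(0)$. Lemmas A.2(a) and A.5 give
$$\mu(K+\mathcal C)\le4^{R+1}v^{-1}e^{-\rho^2n/(4w)}.$$
Both bounds are independent of $K$. Both are exponentially small, since $R=o(n)$ and $v\ge e^{-o(n)}$. ∎

### 5. The threshold temperature

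In this subsection $R=o(n)$, and subscripts denote inverse temperature. Let $I$ be a maximal independent set of rows, and let $G$ be a linear right inverse of $H_I$. Let $\nu_\beta$ be the law of $G\sigma_I+z_0$, where $\sigma\sim\pi_\beta$ and $z_0$ is an independent uniform codeword.

The weight $\nu_\beta(x)$ is proportional to the sum of $e^{-\beta\|\sigma\|}$ over the $2^R$ syndromes that agree with $Hx$ on $I$. Each has $|\,\|\sigma\|-E(x)|\le R$. Hence
$$e^{-2\beta R}\le\nu_\beta(x)/\mu_\beta(x)\le e^{2\beta R}. \tag{A7}$$

**Lemma A.6.** For every $A$ there is $z$ with $E(z)\le R+1$ and
$$\mu\big(A\,\triangle\,(A+z)\big)\ge e^{-o(n)}\mu(A)\mu(A^c),$$
where $o(n)$ is uniform in $A$.

*Proof.* View $\mathbf 1_A(G\sigma_I+z_0)$ as a function of $m+1$ independent variables: the checks of $\sigma$, and $z_0$. The Efron–Stein inequality (Ref. [20], Theorem 3.1) bounds its variance by half the sum, over the variables, of the probability that resampling that variable changes its value.

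Resampling a check adds one of at most $q$ fixed vectors, each of energy at most $R+1$. Resampling $z_0$ adds an independent uniform codeword. Therefore
$$\nu(A)\nu(A^c)\le q(m+1)\max_{E(z)\le R+1}\nu\big(A\,\triangle\,(A+z)\big).$$
Now apply (A7). ∎

*Proof of Theorem IV.2(b).* We show that strong ergodicity breaking at $\beta$ implies it at every $\beta'>\beta$. The argument is a form of channel degradation [17].

Under $\pi_\beta$, a check is set to zero with probability
$$\theta(\beta)=\frac{1-y}{1+(q-1)y}$$
and is otherwise uniform on $\mathbb F_2^\ell$. The function $\theta$ increases continuously from 0 to 1, and it multiplies under convolution. Choosing $\beta''$ with $\theta(\beta'')=\theta(\beta)/\theta(\beta')$ gives
$$\nu_\beta(X)=\mathbb E_{u\sim\nu_{\beta''}}\,\nu_{\beta'}(X+u)\quad\text{for all }X .$$

Let $A$ witness strong ergodicity breaking at $\beta$. Take $z$ from Lemma A.6 and put $W=A\,\triangle\,(A+z)$. By (A7), $a=\nu_\beta(W)\ge e^{-o(n)}$, while $a'=\nu_\beta(\partial A)$ is exponentially small. The quantity
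$$\nu_{\beta'}(W+u)-\frac{a}{2a'}\,\nu_{\beta'}(\partial A+u)$$
has mean $a/2$. So some $u$ satisfies $\nu_{\beta'}(W+u)\ge a/2$ and $\nu_{\beta'}(\partial A+u)\le2a'/a$.

Let $A'=A+u$. By (A7), $\mu_{\beta'}(\partial A')$ is exponentially small and $\mu_{\beta'}(W+u)\ge e^{-o(n)}$. Translation by $z$ exchanges the parts of $W+u$ inside and outside $A'$. By (A1) and $E(z)=o(n)$, each part has weight at least $e^{-o(n)}$. So $A'$ witnesses strong ergodicity breaking at $\beta'$.

Let $T_{\rm G}$ be the supremum of the temperatures with strong ergodicity breaking, or 0 if there are none. It remains to bound $T_{\rm G}$. Flipping one bit changes the conditional probability of another by at most $\beta/2$ per shared check. The total influence of a bit is thus at most $\beta w^2/2$. If this is below 1, path coupling [13] gives Glauber dynamics a spectral gap $\Omega(1/n)$. Then $\mu(A)\mu(A^c)\le O(n)\,\mu(\partial A)$ for all $A$. Hence $T_{\rm G}\le w^2/2$. ∎

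*Proof of Theorem IV.2(c).* The derivation of (A6) shows that (ii) implies (i). Strong ergodicity breaking gives an exponential bottleneck, so (i) implies (iii).

To show that (iii) implies (ii), we use a path argument of the type in Refs. [14, 23]. Suppose that $B=o(n)$ along a subsequence. Fix $T$ and $A$, and take $z$ from Lemma A.6. Then $b(z)\le t$, where $t=B+R+1=o(n)$. Let $0=z_0,\dots,z_L=z$ be a shortest path within $\{E\le t\}$.

This path visits each coset of $\mathcal C$ at most $k+1$ times. Otherwise it has $k+1$ consecutive segments whose displacements are codewords, and some nonempty subfamily of these displacements sums to zero. Deleting the flips in those segments gives a shorter path to $z$. Each of its points differs from an old point by a codeword, so it stays in $\{E\le t\}$, a contradiction.

Hence $L+1\le(k+1)N(t)$. If $x\in A\,\triangle\,(A+z)$, then $x+z_i\in\partial A$ for some $i$. By (A1) and (A3),
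$$\mu\big(A\,\triangle\,(A+z)\big)\le(k+1)N(t)e^{\beta t}\mu(\partial A)=e^{o(n)}\mu(\partial A).$$
Lemma A.6 now gives $\mu(A)\mu(A^c)\le e^{o(n)}\mu(\partial A)$ for all $A$ along the subsequence. This rules out (iii). ∎

### 6. Extremality for expander codes

*Proof of Theorem IV.3.* Put $\epsilon'=\gamma\epsilon/w$. Since $\gamma\le w$, we have $\epsilon'\le\epsilon$. Choose $T_0$ so that, for $T<T_0$,
$$2^w(qy)^{\epsilon'}\le\tfrac12,\qquad ew^22^w(qy)^{\gamma/2}\le\tfrac12. \tag{A8}$$
By Lemma A.1(c) and a union bound,
$$\mu(E>\epsilon'n)\le2^m(qy)^{\epsilon'n}\le2^{-n}. \tag{A9}$$
Lemma A.3 gives a decomposition $\{\Omega_j\}$ into $\epsilon$-clusters. Two points of one cluster satisfy $b(x+x')\le2\epsilon n$. By (1), they satisfy $|x+x'|\le\delta n$ for large $n$.

*Part (a).* Let $\{\Omega_i'\}$ be any decomposition. Let $\Sigma$ be the set of points whose Hamming ball of radius $\eta n$ is not contained in a single set $\Omega_j\cap\Omega'_i$. For small $\eta$, a point of $\Sigma$ either lies in one of the two discarded sets or is within $\eta n$ of a bottleneck region of one of the decompositions. By (A2), we can fix $\eta>0$ so that $\mu(\Sigma)$ is exponentially small.

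Define $\mathbb P(x,x')=\mu(x)\mu(x')/\mu(\Omega_j)$ if $x,x'$ lie in the same $\Omega_j$, and $\mathbb P(x,x')=0$ otherwise. Both marginals of $\mathbb P$ are at most $\mu$. Call two bits adjacent if they share a check. Split $x+x'$ into connected pieces $u_1,\dots,u_L$, ordered by their least bit.

We first bound the probability of a large piece. There are at most $n(ew^2)^t$ connected sets $u$ of $t$ bits. If $t\le\delta n$, such a set violates between $\gamma t$ and $wt$ checks. If $u$ is a piece of $x+x'$, each of these checks is violated by $x+x'$. So one of $x,x'$ violates at least half of them. By Lemma A.1(c), this has probability at most $2\cdot2^{wt}(qy)^{\gamma t/2}$. By (A8),
$$\mathbb P(\text{some piece is larger than }\eta n)\le4n\,2^{-\eta n}.$$

Next we exchange pieces, as in van den Berg's disagreement argument [24]. For $0\le t\le n$, let $\Phi_t$ add $u_1+\dots+u_{\min(t,L)}$ to both $x$ and $x'$. This map is an involution, and $\Phi_n(x,x')=(x',x)$. Each check meets at most one piece, so on its bits the two replicas are either exchanged or unchanged. Hence $\Phi_t$ preserves $\mu(x)\mu(x')$.

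Suppose that $x,x'\in\Omega_j$, that all pieces have size at most $\eta n$, and that $x,x'$ lie in no common $\Omega'_i$. Then there is a first $t$ at which a coordinate of $\Phi_t(x,x')$ lies in $\Sigma$. Up to and including this $t$, both coordinates remain in $\Omega_j$. So $\mathbb P(\Phi_t(x,x'))=\mathbb P(x,x')$. Since each $\Phi_t$ is injective, such pairs have total weight at most $2(n+1)\mu(\Sigma)$.

Put $a_{ij}=\mu(\Omega'_i\mid\Omega_j)$. The $\mathbb P$-weight of pairs lying in no common $\Omega'_i$ is $\sum_j\mu(\Omega_j)(1-\sum_ia_{ij}^2)$. Since $\sum_ia_{ij}^2\le\max_ia_{ij}$,
$$\sum_j\mu(\Omega_j)\big(1-\max_ia_{ij}\big)\le4n\,2^{-\eta n}+2(n+1)\mu(\Sigma).$$
Choosing $i(j)$ to maximize $a_{ij}$ proves (a).

*Part (b).* For any cluster $K$, Lemma A.1(a) gives
$$\mu(K+\mathcal C)\le\mu(K+K+\mathcal C)\le\mu(V).$$
Nonzero codewords have weight above $\delta n$, so the $2^k$ translates of $K$ are disjoint and $\mu(K)\le2^{-k}\mu(V)$. If $\mu(V)$ is exponentially small, Definitions II.2 and II.3 both follow.

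For the converse, let $K_0$ be the cluster of $0$. Let $x\in V$ have $E(x)\le\epsilon'n$. By expansion, $x$ is within $\epsilon n/w$ of a codeword. A shortest path to that codeword stays in $\{E\le\epsilon n\}$. By (A9),
$$\mu(V)\le\mu(K_0+\mathcal C)+2^{-n}. \tag{A10}$$
If $K_0$ was discarded in Lemma A.3, so were its translates, and $\mu(V)$ is exponentially small. Otherwise, let $\{\Omega'_i\}$ be as in Definition II.3. By invariance, each translate of $K_0$ meets each $\Omega'_i$ in weight at most $2^{-k}\mu(\Omega'_i)$. Summing over the $2^k$ translates,
$$\mu(K_0+\mathcal C)\le\max_i\mu(\Omega'_i)+\sum_j\mu(\Omega_j\setminus\Omega'_{i(j)}).$$
This is exponentially small by (a). ∎

## Appendix B: Examples

### 1. The Tanner–Hamming model

Take a uniformly random simple 7-regular graph on $N_{\rm v}$ vertices, and order the edges at each vertex independently and uniformly. Place a bit on each of the $n=7N_{\rm v}/2$ edges, and impose the $[7,4,3]$ Hamming code at each vertex. With $\ell=3$, the energy counts violated vertices. The symmetrized Hamiltonian of Ref. [5] is $4E$.

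**Proposition B.1.** There is $\delta>0$ such that, with probability tending to one, this code is $(\delta,\frac15)$-expanding and has $R\le3\log_2n$. Since $k\ge n/7$, Theorems IV.1–IV.3 apply.

*Proof.* There is $\alpha_0>0$ such that, with high probability, every set of $v\le\alpha_0N_{\rm v}$ vertices spans at most $\frac54v$ edges (Ref. [25], Theorem 4.16). Let $x$ be a set of at most $\alpha_0N_{\rm v}/2$ edges, touching $v$ vertices. Then $v\ge\frac45|x|$. A touched vertex that is satisfied meets at least three edges of $x$. So $2|x|\ge3v-2E(x)$, which gives $E(x)\ge|x|/5$.

The number $2^R$ counts assignments of dual local codewords to the vertices that agree on every edge. The dual code has dimension 3 and seven nonzero words, all of weight 4. We bound the expected number of such assignments in the configuration model.

Consider assignments with $j=\alpha N_{\rm v}$ nonzero vertices. Their number is
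$$\binom{N_{\rm v}}j7^j\le2^{N_{\rm v}[h(\alpha)+\alpha\log_27]}\le2^{3N_{\rm v}h(4\alpha/7)}.$$
For the second inequality, take a dual word that is zero with probability $1-\alpha$ and otherwise uniform among the nonzero words. Its entropy is $h(\alpha)+\alpha\log_27$. It is determined by three coordinates, each of mean $4\alpha/7$.

The $4j$ marked half-edges are paired among themselves with probability
$$\binom n{2j}\Big/\binom{2n}{4j}\le(2n+1)\,2^{-nh(4\alpha/7)}.$$
Since $n\ge3N_{\rm v}$, the expected number of consistent assignments is at most $(N_{\rm v}+1)(2n+1)$. The configuration model is simple with probability bounded away from zero. Markov's inequality gives $\Pr[2^R>n^3]=O(1/n)$. ∎

### 2. A small linear number of redundancies can destroy the glass

**Proposition B.2.** For every $\rho>0$ there is an expanding LDPC family with $k=1$ and $R\le\rho n$ that, at all sufficiently low temperatures, has strong ergodicity breaking and no shattered decomposition.

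*Proof.* Take cubic graphs on $N_{\rm v}$ vertices with edge expansion at least $h_0>0$ [25]. Make each vertex the root of a path with $L$ vertices, and consider the Ising ferromagnet on the resulting graph. Then $n=LN_{\rm v}$, $k=1$ and $R=N_{\rm v}/2+1$. This is at most $\rho n$ for a large fixed $L$.

Given $x$, let $x'$ copy the value at each root along its path. Then $|x+x'|\le LE(x)$ and $\operatorname{dist}(x',\mathcal C)\le LE(x)/h_0$. Thus
$$E(x)\ge\gamma\min(|x|,n-|x|),\qquad\gamma=\frac1{L(1+1/h_0)}.$$
The family is $(\frac12,\gamma)$-expanding, and $V=\mathbb F_2^n$. By (A10), the two ground-state clusters each have weight $\frac12-o(1)$ at low temperature. This gives strong ergodicity breaking. By Theorem IV.3(a), every decomposition has a component of weight at least $\frac12-o(1)$. ∎
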